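# Finite policy graphs that learn every noise distribution in finite-state problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable multistage stochastic program, the agent holds a belief over finitely many candidate models, and typically none of them is correct. We ask whether the candidates can be chosen so that this does not matter. We prove that they can for discounted problems with finitely many states, controls, and outcomes, in which the noise is observed, exogenous, and i.i.d. There is one finite set of candidates, depending on the problem, such that under every noise distribution the optimal belief-state policy almost surely makes only finitely many suboptimal decisions. Candidates with i.i.d. noise suffice for repeated two-stage problems, but not in general: an inventory problem with three demand levels requires a serially dependent candidate, although the true demands are independent. We give no bound on the size of the general construction.

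*Keywords:* Bayesian, misspecification, multistage, partially observable, policy graph, stochastic programming

## 1. Introduction

Partially observable multistage stochastic programming, introduced by Dowson, Morton, and Pagnoncelli [1] and developed further in [2], handles an unknown distribution by listing finitely many *candidates* for it. The agent updates a belief over the candidates by Bayes' theorem. Because the list is finite, the belief is a finite-dimensional vector, and the problem can be approached by stochastic dual dynamic programming (SDDP).

A finite list will almost never contain the *underlying* distribution. The belief then concentrates on the candidates nearest to it in Kullback–Leibler (KL) divergence [3], and this divergence takes no account of costs. The agent can therefore become certain of a model that recommends the wrong decision. This happens in the inventory example of [1] for an interval of demand distributions; see Section 5.

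This paper asks whether a modeler who knows the costs can choose finitely many candidates that eventually give *exactly* optimal decisions under *every* underlying distribution. Refining a generic grid of candidates does not achieve this, since a thin set of distributions remains on the wrong side of each decision boundary. The boundaries at which the belief switches must coincide with those at which the optimal decision switches.

Work on misspecified Bayesian control usually takes the family of models as given. Esponda and Pouzo [4] characterize the resulting steady states in Markov decision processes. Shapiro et al. [5] prove that an episodic Bayesian policy converges to an optimal policy if the family is correctly specified, and otherwise to a policy for its KL-nearest member. In econometrics, families have been designed to recover a mean [6] or a quantile [7] under misspecification; these contain a continuum of models and target one statistic. Another remedy replaces the likelihood with an exponentiated loss [8, 9], and we borrow this idea of exponential tilting. Our setting differs in that the update is the ordinary Bayesian one, and the models that drive it must also supply the forecasts used to make decisions. We are not aware of an earlier exact guarantee, for all distributions and general problems, from a finite family.

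For i.i.d. candidates, the question is geometric: the logarithmic Voronoi cells [10] of the candidates must refine the decision regions. The Euclidean analogue in the plane is studied in [11, 12]. Our argument for that case is related to the protection of low-dimensional features in mesh generation [13].

For discounted problems with finitely many states, controls, and outcomes, and with observed, exogenous, i.i.d. noise, our contributions are:

1. a proof that finitely many i.i.d. candidates suffice for every repeated two-stage problem (Theorem 1);
2. our main result, that finitely many candidates with finite memory suffice for every problem (Theorem 2); and
3. an inventory problem for which no finite set of i.i.d. candidates suffices, but two candidates do if one has memory (Theorem 3).

Theorems 1 and 2 are existence results, and the graphs they produce may be very large.

Section 2 sets up the model. Sections 3 and 4 treat candidates without and with memory, and Section 5 gives the inventory examples.

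## 2. Policy graphs under an unknown distribution

We consider one hazard-decision subproblem that repeats indefinitely. In each period the agent enters with state $x\in X$, observes $\omega\in\Omega$, chooses $u\in U(x,\omega)$, pays $C(x,u,\omega)$, and leaves with state $T(x,u,\omega)$. Costs are discounted by $\rho\in(0,1)$.

Let $\Delta$ be the set of probability mass functions (pmfs) on $\Omega$, and let $\Delta^\circ$ contain those with full support. Logarithms act coordinatewise, $\|\cdot\|$ is the $\ell_1$ norm, and $D(p\|s)=p^\top(\log p-\log s)$. We often use Pinsker's inequality, $\|p-s\|^2\le 2D(p\|s)$. Our assumptions are:

- **(A1)** The sets $X$, $\Omega$, and $U(x,\omega)$ are finite and nonempty, and $q=|\Omega|\ge2$.
- **(A2)** The outcomes $\omega_1,\omega_2,\ldots$ are i.i.d. with an unknown pmf $p\in\Delta$ and are unaffected by the controls.

Assumption (A1) covers linear programs whose controls can be restricted to a finite set without loss, whatever the law of the noise. It does not cover general continuous-state problems.

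For a stationary decision rule $\pi$ and $s\in\Delta$, let $Q_s^\pi(x,\omega,u)$ be the expected discounted cost of choosing $u$ at $(x,\omega)$ and then following $\pi$, when future outcomes are i.i.d. with pmf $s$. Put $Q_s=\min_\pi Q_s^\pi$. By standard dynamic programming, history-dependent continuations cannot improve on $Q_s$.

**Definition 1.** A control is *$p$-optimal* at $(x,\omega)$ if it minimizes $Q_p(x,\omega,\cdot)$. Choosing any other control is a *mistake*.

**Definition 2.** A *candidate* has a finite set of memory states, an initial memory state, an update $a'=g(a,\omega)$, and a pmf $s_a\in\Delta^\circ$ for the next outcome in each memory state $a$. It is *static* if it has one memory state.

Finitely many candidates, indexed by $k$, and a prior $b_0>0$ define a policy graph in the sense of [1]. Its nodes are the triples $(k,a,\omega)$, the noise at such a node equals $\omega$, and all nodes form one ambiguity set. The root leads to $(k,a,\omega)$, for the initial memory state $a$, with probability $b_0(k)s_{k,a}(\omega)$. From $(k,a,\omega)$ we move to $(k,a',\omega')$, where $a'=g_k(a,\omega)$, with probability $\rho\,s_{k,a'}(\omega')$. Under the Bayesian update of [1], the belief $b_t(k)$ is proportional to $b_0(k)$ times the likelihood of $\omega_1,\ldots,\omega_t$ under candidate $k$.

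**Definition 3.** A *belief policy* chooses, in every period, a control that minimizes the expected discounted cost-to-go in this graph under the current belief. The candidates *learn* $p$ if, for every positive prior and initial state, every belief policy almost surely makes only finitely many mistakes when the underlying pmf is $p$.

**Definition 4.** A *block candidate* returns to its initial memory state every $N$ periods, for some $N$, whatever the outcomes. Its *score* $S(p)$ is $1/N$ times the expected log-likelihood of a block under $p$. The candidates with the largest score are the *winners* at $p$.

A static candidate $s$ is a block candidate with score $p^\top\log s$.

**Lemma 1.** *Assume (A1)–(A2), and fix finitely many block candidates, a prior, $p$, and $\varepsilon>0$. There is a constant $\kappa$ such that, for all $t$, the belief $b_t$ gives the non-winners mass above $\varepsilon$ with probability at most $\kappa e^{-t/\kappa}$.*

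*Proof.* Each log-likelihood is a sum of bounded i.i.d. block terms plus a bounded remainder, and its mean is $tS(p)+O(1)$. Apply Hoeffding's inequality to each candidate. □

## 3. Static candidates

**Definition 5.** A problem is *repeated two-stage* if $U(x,\omega)=X$, $T(x,u,\omega)=u$, and $C(x,u,\omega)=C_1(u)+C_2(x,\omega)$.

This includes a two-stage stochastic linear program with a bounded feasible region that is solved afresh each period. The vertices of its extensive form do not depend on $p$, and we let $X$ contain their first-stage parts.

Define $c_u\in\mathbb R^q$ by $c_u(\omega)=C_1(u)+\rho C_2(u,\omega)$. A control is $p$-optimal if and only if it minimizes $p^\top c_u$. With static candidates $s_k$, a belief policy minimizes $\bar s_t^\top c_u$, where $\bar s_t=\sum_kb_t(k)s_k$. We therefore need every winner at $p$ to reproduce the strict preferences of $p$.

For a subspace $L\subseteq\mathbb R^q$ and $s^0\in\Delta^\circ$, define the *slice*
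$$\Sigma(s^0,L)=\{s\in\Delta^\circ:\ \log s-\log s^0\in L\}.$$

**Lemma 2.** *Suppose $s^0\not\perp L$, and write $\Sigma=\Sigma(s^0,L)$.*

*(a) If $v\in\Delta$ and $v\perp L$, then $D(v\|\cdot)$ is constant on $\Sigma$, and $v\notin\overline\Sigma$.*

*(b) If $p\in\Delta$ and $p\not\perp L$, then $\bar s-\lambda p\perp L$ for some $\bar s\in\overline\Sigma$ and $\lambda>0$.*

*(c) If $f\in L\setminus\{0\}$, then $f^\top s\ne0$ on a dense subset of $\Sigma$.*

*Proof.* (a) Constancy is immediate. If $v\in\overline\Sigma$, the constant is zero. Then $v=s^0$, contradicting $s^0\not\perp L$.

(b) First let $p\in\Delta^\circ$. Maximize $p^\top y$ over $y\in L$ subject to $\sum_\omega s^0_\omega e^{y_\omega}\le1$. The coordinates of a feasible $y$ are bounded above, so the maximum is attained. Slater's condition holds because $s^0\not\perp L$. The multiplier is positive because $p\not\perp L$. The optimality conditions now give the claim with $\bar s_\omega=s^0_\omega e^{y_\omega}$.

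For general $p$, take limits from $\Delta^\circ$ along a subsequence on which $\bar s$ converges. The projections of $p$ and of the limit $\bar s$ onto $L$ are both nonzero, the latter by (a). Hence $\lambda$ has a finite positive limit.

(c) By (a) and the implicit function theorem, $\log\Sigma$ is a smooth manifold whose tangent space at $\log s$ is $\{y\in L:s^\top y=0\}$. If $f^\top s=0$, then $f$ is a tangent direction, and the derivative of $f^\top s$ in that direction is $\sum_\omega s_\omega f_\omega^2>0$. □

**Lemma 3.** *Let $F=-F$ be a finite set of nonzero vectors with span $L$. Let $s^0\in\Delta^\circ$, with $s^0\not\perp L$ if $F\neq\varnothing$. For each $\delta>0$ there is a finite set $\mathcal S\subseteq\Sigma=\Sigma(s^0,L)$ such that:*

*(i) $\min_{s\in\mathcal S}D(p\|s)<\delta$ for every $p\in\overline\Sigma$; and*

*(ii) if $p\in\Delta$ and $s$ maximizes $p^\top\log s$ over $\mathcal S$, then $f^\top s>0$ for every $f\in F$ with $f^\top p>0$.*

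*Proof.* We use induction on $|F|$. If $F=\varnothing$, take $\mathcal S=\Sigma=\{s^0\}$.

Otherwise, for $v\in\overline\Sigma$, let $F_v=\{f\in F:f^\top v=0\}$, with span $L_v$. By Lemma 2(a), $F_v\ne F$. Let $O_v$ be the open set of pmfs that give every $f\in F\setminus F_v$ the same sign as $v$ does. Choose $r_v>0$ so that the open set $N_v=\{s\in\Delta:D(v\|s)<r_v\}$ has its closure in $O_v$.

Finitely many sets $N_v$, $v\in V$, cover $\overline\Sigma$. Decrease $\delta$ so that, for $v\in V$,
$$s\in N_v\ \text{ and }\ D(p\|s)<\delta\quad\Longrightarrow\quad p\in O_v.\tag{1}$$

Take $v\in V$ and $s^1\in\Sigma\cap N_v$, with $s^1\not\perp L_v$ if $F_v\ne\varnothing$. By induction, $\Sigma(s^1,L_v)$ has finite subsets that satisfy (ii) for $F_v$ and come arbitrarily close to $s^1$. Call these *clusters of type $v$*. They lie in $\Sigma$. Since $v\perp L_v$, they also lie in $N_v$.

By Lemma 2(c), the union of all clusters is dense in $\overline\Sigma$. So the open sets $\{p:D(p\|s)<\delta\}$, with $s$ in a cluster, cover $\overline\Sigma$. Choose a finite subcover, and let $\mathcal S$ be the union of the corresponding clusters. This gives (i).

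Claim (ii) is vacuous if $p\perp L$. Otherwise, replacing $p$ by the point $\bar s$ of Lemma 2(b) changes neither the signs of $f^\top p$ nor the maximizers. We may thus assume $p\in\overline\Sigma$. A maximizer $s$ then has $D(p\|s)<\delta$ and belongs to a cluster of some type $v$. By (1), both $p$ and $s$ lie in $O_v$, which proves (ii) for $f\notin F_v$. Since $s$ is also a maximizer within its cluster, (ii) holds for $f\in F_v$. □

**Theorem 1.** *Assume (A1)–(A2), and let the problem be repeated two-stage. There is a finite set of static candidates that learns every $p\in\Delta$.*

*Moreover, for each prior there is a constant $\kappa$ with the following property. For every sequence of outcomes and every $t\geq1$, the control chosen by a belief policy is $p'$-optimal for some $p'$ within distance $\kappa/t$ of the empirical pmf $\hat p_t$.*

*Proof.* Apply Lemma 3 to the nonzero differences $c_u-c_{u'}$, and use $\mathcal S$ as the candidates. Suppose $u$ is not $p'$-optimal. Then some $f=c_u-c_{u'}$ has $f^\top p'>0$, so $f^\top s>0$ for all winners $s$ at $p'$. There are finitely many pairs $(f,s)$. Hence there is an $\varepsilon>0$, independent of $p'$, such that
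$$\text{the chosen control is $p'$-optimal whenever the non-winners at $p'$ have belief at most $\varepsilon$.}\tag{2}$$
Lemma 1 and the Borel–Cantelli lemma prove the first claim.

For the second, choose $M>0$ with $e^{-M}\le\varepsilon\min_kb_0(k)$. Let $\mathcal A$ contain the candidates whose score at $\hat p_t$ is within $M/t$ of the largest. The other candidates have total belief at most $\varepsilon$.

The pmfs at which all members of $\mathcal A$ are winners form a polyhedron, and $\hat p_t$ violates its defining inequalities by at most $M/t$. By compactness of $\Delta$, and because there are finitely many sets $\mathcal A$, this polyhedron is nonempty for all $t$ beyond a fixed $t_0$. Hoffman's bound [14] says that the distance to a nonempty polyhedron is at most a constant times the largest violation. It gives a point $p'$ of the polyhedron within $O(1/t)$ of $\hat p_t$, and (2) applies.

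For $t\le t_0$, take $p'=\bar s_t$ and enlarge $\kappa$. □

Thus the belief policy solves a sample average approximation whose probabilities are perturbed by $O(1/t)$.

## 4. Candidates with memory

When the state carries over between periods, decision boundaries can be curved. Static candidates have linear scores and cannot follow them. Block candidates have polynomial scores, so we first choose suitable polynomials and then construct candidates that have them as scores.

### 4.1. Cells

Each $Q_p^\pi(x,\omega,u)$ is a rational function of $p$ whose denominator does not vanish on $\Delta$. Hence each of the finitely many differences
$$Q_p^{\pi'}(x,\omega,u')-Q_p^{\pi}(x,\omega,u)\tag{3}$$
has the sign of a polynomial on $\Delta$. We regard polynomials as functions on the affine hull of $\Delta$, and use two results of real algebraic geometry.

- *Separating families* [15, Section 9.1]. Every finite family of nonzero polynomials extends to a finite family $f_1,\ldots,f_J$ of nonzero polynomials with the following property. Each nonempty set obtained by prescribing the signs of all the $f_j$ is connected, and its closure is obtained by relaxing the strict inequalities.
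- *Łojasiewicz's inequality* [15, Section 2.6]. If $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^\nu\le c|f|$ for some positive integer $\nu$ and constant $c$.

Apply the first result to the coordinates $p_\omega$ and the nonzero polynomials arising from (3). Call the resulting sign sets inside $\Delta$ *strata*. Let $d$ be their number, and let $W_p$ be the stratum containing $p$. Write $W\le W'$ if $W\subseteq\overline{W'}$. Equivalently, every $f_j$ that is nonzero on $W$ has the same sign on $W'$.

**Definition 6.** A *cell* is a stratum on which no $f_j$ vanishes.

Cells are connected open subsets of $\Delta^\circ$, and their union is dense. They are therefore exactly the maximal strata.

For a stratum $W$ with signs $\sigma_j$, put $m_W=\min\{\sigma_jf_j:\sigma_j\ne0\}$. Let $E_W\ge0$ be a polynomial whose zero set is the Zariski closure of $W$, that is, the set of common zeros of all polynomials vanishing on $W$. For a cell, $E_W=0$. The definitions give:

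- **(F1)** $m_W(p)>0$ if and only if $W\le W_p$.
- **(F2)** If $W\le W'$, then $m_{W'}\le m_W$.
- **(F3)** If $m_W(p)>0$ and $E_W(p)=0$, then $p\in W$.

A candidate that recommends the decisions of a cell $R$ will draw its pmfs from $R$. This confines its score at $p$ to the interval
$$I_R(p)=\Big(\inf_{s\in R}p^\top\log s,\ \sup_{s\in R}p^\top\log s\Big).$$
The set $\{(p,y):y\in I_R(p)\}$ is open in $\Delta\times\mathbb R$.

Put $h(p)=p^\top\log p$. If $p\in\overline R$, the right endpoint of $I_R(p)$ is $h(p)$. Since each cell has at least two points, Pinsker's inequality lets us fix $\delta>0$ such that
$$\text{the left endpoint of $I_R(p)$ is below $h(p)-3\delta$, for all $R$ and $p$.}\tag{4}$$

Two polynomial scores that tie along a decision boundary must also tie on its Zariski closure. That set may pass through distant parts of $\Delta$, where the intervals could conceivably be disjoint. The next lemma rules this out.

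**Lemma 4.** *Let $W$ be a stratum, and let $z\in\Delta$ satisfy $E_W(z)=0$. Some number $y<h(z)-2\delta$ belongs to $I_R(z)$ for every cell $R\ge W$.*

*Proof.* Let $\phi(s)=z^\top\log s$, omitting terms with $z_\omega=0$. This function is continuous from $\Delta$ to $[-\infty,0]$. It is finite on $W$, because all points of $W$ have the same support and a coordinate that vanishes on $W$ vanishes at $z$.

We claim that if $\phi$ is constant on $W$, then $W=\{z\}$. Let $Y$ be the smallest subspace that contains $z$ and is spanned by integer vectors. Its elements are supported on the support of $z$. Fix an integer vector $a\in Y$, and write $s^a=\prod_\omega s_\omega^{a_\omega}$.

Any two points of $W$ are joined by a semialgebraic path in $W$. Such a path consists of finitely many arcs, each lying on an irreducible complex algebraic curve. On the smooth projective model of that curve, the meromorphic form $\sum_\omega z_\omega\,ds_\omega/s_\omega$ vanishes along an arc, and hence identically. Its residue at any point is $z^\top n$, where $n$ is the integer vector of orders of the functions $s_\omega$, $z_\omega>0$, at that point. Thus $z\perp n$, and minimality gives $Y\perp n$. So $s^a$ has no zeros or poles, and is constant on the curve.

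It follows that $s^a$ is a positive constant on $W$. Clearing denominators gives a polynomial identity on $W$, which must also hold at $z$. Therefore $a^\top(\log s-\log z)=0$ for all $s\in W$, and by linearity this holds for all $a\in Y$. Taking $a=z$ gives $D(z\|s)=0$, which proves the claim.

If $W=\{z\}$, all the intervals $I_R(z)$ with $R\ge W$ have right endpoint $h(z)$. Otherwise, they all contain the nonempty interval $(\inf_W\phi,\sup_W\phi)$. In both cases they intersect. By (4), the intersection contains a number below $h(z)-2\delta$. □

### 4.2. Choosing the scores

Fix a stratum $W_0$. A *chain* is a sequence of strata $\gamma=(W_0<W_1<\cdots<W_l)$. It is *complete* if it ends in a cell, denoted $R_\gamma$. Let $\gamma_i$ be its initial segment ending at $W_i$.

If $W$ is not a cell, put $\mu_W=\max_{W'>W}m_{W'}^+$, where $m^+=\max\{m,0\}$. If $\mu_W(p)=0$, then (F1) gives $m_W(p)\le0$ or $p\in W$. In either case $m_W^+(p)E_W(p)=0$. By Łojasiewicz's inequality, after multiplying each $E_W$ by a small positive constant, there is one integer $\nu\ge1$ such that, on $\Delta$ and for all such $W$,
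$$E_W\le1,\qquad 3d\,(m_W^+E_W)^\nu\le\mu_W.\tag{5}$$

Given a constant $w_0\in(0,1]$, define polynomial weights by
$$w_{\gamma_0}=w_0,\qquad w_{\gamma_{i+1}}=(w_{\gamma_i}E_{W_i})^\nu .$$
On $\Delta$ they are nonnegative and nonincreasing along a chain. All one-step extensions of a chain have the same weight.

Let $\beta$ assign a real coefficient to each chain. We call the coefficient of the chain $(W_0)$ the *first coefficient*. For complete $\gamma$, set
$$G_\gamma(p)=\sum_{i=0}^lm_{W_i}^+(p),\qquad P_\gamma(\beta,p)=\sum_{i=0}^l\beta_{\gamma_i}w_{\gamma_i}(p).$$
The term $G_\gamma$ selects a correct cell, and the next lemma shows that $P_\gamma$ does not disturb the selection.

**Lemma 5.** *Suppose $m_{W_0}(p)\ge w_0$ and all coefficients except the first lie in $[-1,1]$. Every complete chain that maximizes $G_\gamma(p)+P_\gamma(\beta,p)$ contains $W_p$, and hence has $p\in\overline{R_\gamma}$.*

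*Proof.* Let $\gamma$ be a maximizer. We show that
$$m_{W_i}(p)\ge w_{\gamma_i}(p)>0\tag{6}$$
holds until the chain reaches $W_p$. It holds for $i=0$.

Suppose it holds for $i$, and $W_i\ne W_p$. By (F1), $W_i<W_p$, so $W_i$ is not a cell and the chain continues. By (F3), $E_{W_i}(p)>0$, so $w=w_{\gamma_{i+1}}(p)$ is positive. By (5) and (6), $\mu_{W_i}(p)\ge3dw$.

Compare $\gamma$ with a complete chain that begins with $\gamma_i$ and continues with a stratum attaining $\mu_{W_i}(p)$. Their terms up to index $i$ agree. The later terms of the second chain sum to at least $3dw-dw$. By (F2), those of $\gamma$ sum to at most $d\,m^+_{W_{i+1}}(p)+dw$. Maximality gives $m^+_{W_{i+1}}(p)\ge w$, which is (6) for $i+1$.

The chain is finite, so it must reach $W_p$. □

**Lemma 6.** *There is a finite family of pairs $(R_k,S_k)$, each a cell and a polynomial, such that for every $p\in\Delta$:*

*(i) $S_k(p)\in I_{R_k}(p)$ for all $k$; and*

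*(ii) $p\in\overline{R_k}$ for every $k$ that maximizes $S_k(p)$.*

*Proof.* We build a family for each $v\in\Delta$ and then combine finitely many of them. Fix $v$, and let $W_0=W_v$. By (F1), (4), and openness, we can choose $r>0$ and $w_0\in(0,1]$ such that, whenever $\|p-v\|<2r$,
$$m_{W_0}(p)\ge w_0\quad\text{and}\quad[h(p)-3\delta,\ h(p)-\delta]\subset I_R(p)\ \text{ for all cells }R\ge W_0.$$

*Step 1: continuous coefficients.* We find a continuous function $\beta(p)$ such that, for all complete $\gamma$:

- (a) $P_\gamma(\beta(p),p)\in I_{R_\gamma}(p)$ for all $p$;
- (b) this value is below $h(p)-2\delta$ if $\|p-v\|\ge r$, and above $h(v)-2\delta$ if $p=v$;
- (c) all coefficients except the first vanish if $\|p-v\|\le r$.

On the ball $\|p-v\|<2r$, use only the first coefficient, chosen so that
$$P_\gamma=h(p)-\delta-2\delta\min\{1,\|p-v\|/r\}.$$

Now let $\|z-v\|\ge2r$. Each complete chain has a first stratum $W_i$ with $E_{W_i}(z)=0$, since this equality holds for cells. Call $\gamma_i$ the *head* of the chain. Then $w_{\gamma_i}(z)>0$. Every complete chain extending $\gamma_i$ has the same head and ends in a cell $R\geq W_i$.

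Give each head the coefficient $y/w_{\gamma_i}(z)$, where $y$ comes from Lemma 4 for $W_i$ and $z$. Give all other chains coefficient zero. These constant coefficients satisfy (a) and (b) at $z$. They therefore do so on a neighborhood of $z$, which we take disjoint from the ball $\|p-v\|\le r$.

The requirements at each $p$ are convex in $\beta$, so a partition of unity combines these local choices into the required function.

*Step 2: polynomial scores.* Put $G_*=\sum_Wm_W$, where the sum is over all strata. Then
$$G_\gamma-G_*=\sum_{W\in\gamma}\max\{0,-m_W\}+\sum_{W\notin\gamma}(-m_W).$$
Each summand is a maximum of finitely many polynomials. Hence $G_\gamma-G_*=\max_jG_{\gamma j}$ for finitely many polynomials $G_{\gamma j}$.

Let $\eta>0$. By the Weierstrass theorem, choose polynomial coefficients $\tilde\beta(p)$, each uniformly within $\eta$ of the corresponding coefficient of $\beta(p)$. Pair the cell $R_\gamma$ with each of the polynomials
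$$S_{\gamma j}(p)=\eta\,G_{\gamma j}(p)+P_\gamma(\tilde\beta(p),p).$$
These differ from $P_\gamma(\beta(p),p)$ by at most $\eta(|G_{\gamma j}(p)|+d)$. Conditions (a) and (b) are strict and are imposed on compact sets. So the $S_{\gamma j}$ satisfy them once $\eta$ is small.

We also have
$$\max_jS_{\gamma j}(p)=\eta\big[G_\gamma(p)+P_\gamma(\tilde\beta(p)/\eta,\,p)-G_*(p)\big].$$
If $\|p-v\|\le r$, then (c) allows us to apply Lemma 5 to the coefficients $\tilde\beta(p)/\eta$. Thus every maximizer within this family has $p\in\overline{R_\gamma}$.

*Step 3: combining families.* By (b), the scores built for $v$ exceed $h-2\delta$ on a neighborhood of $v$. Cover $\Delta$ by finitely many such neighborhoods, and take the union of their families. Property (i) is (a).

At any $p$, an overall maximizer has score above $h(p)-2\delta$. By (b), $p$ lies within the radius $r$ of the point $v$ for which that maximizer was built. It is also a maximizer within its own family, so Step 2 gives (ii). □

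### 4.3. Realizing the scores

We next construct a candidate with a prescribed score. Its pmf must move slowly, so that over the discounted horizon it resembles an i.i.d. model from the cell.

**Lemma 7.** *Let $R$ be a cell, and let $S$ be a polynomial with $S(p)\in I_R(p)$ for all $p\in\Delta$. There is a compact set $K\subset R$ with the following property. For every $\theta>0$, some block candidate has score exactly $S$, uses only pmfs in $K$, and changes its pmf by at most $\theta$ per period along every sequence of outcomes.*

*Proof.* Let $\Lambda$ be the interior of $\operatorname{conv}\{\log s:s\in R\}\subset\mathbb R^q$. It is nonempty. Indeed, if $a^\top\log s$ were constant on $R$, differentiation would make $a$ proportional to every $s\in R$, so $a=0$. The image of $\Lambda$ under $\ell\mapsto p^\top\ell$ is therefore $I_R(p)$.

For each $z\in\Delta$, choose $\ell^z\in\Lambda$ with $z^\top\ell^z=S(z)$. For $p$ near $z$, the vector $\ell^z+(S(p)-p^\top\ell^z)\mathbf 1$ lies in $\Lambda$ and has inner product $S(p)$ with $p$. A partition of unity gives a continuous map $\ell:\Delta\to\Lambda$ with
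$$p^\top\ell(p)=S(p).\tag{7}$$
Approximating by a polynomial map, and again correcting by a multiple of $\mathbf 1$, we may take $\ell$ to be polynomial.

For $y\in\Omega^n$, form $\ell_y$ by replacing each monomial $p_{i_1}\cdots p_{i_j}$ of $\ell$ with the fraction of ordered $j$-tuples of distinct positions of $y$ that show $(i_1,\ldots,i_j)$. If $y$ consists of i.i.d. draws from $p$, then
$$\mathbb E_p[\ell_y]=\ell(p).\tag{8}$$
Also, $\ell_y$ is within $O(1/n)$ of the value of $\ell$ at the empirical pmf of $y$. Fix $n$ so large that every $\ell_y$ lies in $\Lambda$.

Choose distinct $s^1,\ldots,s^e\in R$, with $e\ge2$, so that all $\ell_y$ are interior to the convex hull of the $\log s^i$. Then
$$\ell_y=\sum_i\lambda_{y,i}\log s^i,\qquad \lambda_{y,i}>0,\qquad\sum_i\lambda_{y,i}=1.$$
Take a closed path in $R$ that starts at $s^1$ and visits all these points. Let $K\subset R$ be a compact neighborhood of the path. Note that $K$ does not depend on $\theta$.

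Given $\theta$, discretize the path with steps of at most $\theta/2$, including every $s^i$. A block of $N$ periods proceeds as follows.

1. For $n$ periods, use $s^1$ and record the outcomes $y$.
2. Travel around the path, one point per period. Pause once at each $s^i$ for $\lambda_{y,i}N+O(1)$ periods, rounding so that the block has length $N$.
3. During the pauses at $s^1$ and $s^2$, use nearby pmfs $\tilde s^1$ and $\tilde s^2$, which may depend on $y$.

As $N\to\infty$, the average of the log-pmfs over the block converges, together with its derivatives in $(\tilde s^1,\tilde s^2)$, to
$$\lambda_{y,1}\log\tilde s^1+\lambda_{y,2}\log\tilde s^2+\sum_{i>2}\lambda_{y,i}\log s^i .$$
At $(s^1,s^2)$ this equals $\ell_y$, and its derivative has range $(s^1)^\perp+(s^2)^\perp=\mathbb R^q$. By the implicit function theorem, for large $N$ we can make the average exactly $\ell_y$ for every $y$, using points $\tilde s^i\in K$ within $\theta/2$ of $s^i$.

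The memory consists of the position in the block and the recorded outcomes, so it is finite. Each block begins and ends at $s^1$, so the bound on changes also holds between blocks. The first $n$ pmfs are fixed, and later outcomes are independent of $y$ under (A2). Hence the score is $p^\top\mathbb E_p[\ell_y]$, which equals $S(p)$ by (7) and (8). □

**Theorem 2.** *Assume (A1)–(A2). There is a finite set of candidates, depending only on the problem, that learns every $p\in\Delta$. For each $p$ and each prior, there is a constant $\kappa$ such that every belief policy makes a mistake in period $t$ with probability at most $\kappa e^{-t/\kappa}$.*

*Proof.* Take the pairs $(R_k,S_k)$ from Lemma 6 and the compact sets $K_k$ from Lemma 7. Each difference (3) has constant sign on each cell. So there is a $\zeta>0$ such that any difference that is positive on $R_k$ is at least $\zeta$ on $K_k$.

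Let $\bar C=\max|C|$, and choose $\theta>0$ with $\theta\bar C\sum_{j\ge1}j^2\rho^j\le\zeta/4$. Use Lemma 7 with this $\theta$ to construct candidate $k$.

Suppose that candidate $k$ currently assigns the pmf $s\in K_k$ to the next outcome. Its law for the next $j$ outcomes is within $\ell_1$ distance $j^2\theta$ of the i.i.d. law with pmf $s$. Thus the expected discounted cost of any policy, including a history-dependent one, differs by at most $\zeta/4$ between the two laws.

Fix $p$, and let $u$ be a mistake at $(x,\omega)$. Let $\pi$ be a stationary rule that is $p$-optimal everywhere. For every stationary $\pi'$, the difference
$$Q_s^{\pi'}(x,\omega,u)-Q_s^\pi\big(x,\omega,\pi(x,\omega)\big)$$
is positive at $s=p$. If $k$ is a winner at $p$, then $p\in\overline{R_k}$. The difference is therefore positive on $R_k$, and at least $\zeta$ on $K_k$.

Minimizing over $\pi'$ shows that, under i.i.d. noise with any pmf in $K_k$, every policy starting with $u$ costs at least $\zeta$ more than $\pi$. Under candidate $k$ itself, it costs at least $\zeta/2$ more. Under a non-winner, it costs at most $2\bar C/(1-\rho)$ less.

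Choose $\varepsilon>0$ so that
$$(1-\varepsilon)\frac\zeta2-\varepsilon\frac{2\bar C}{1-\rho}\ge\frac\zeta4.\tag{9}$$
Whenever the non-winners have belief at most $\varepsilon$, every policy starting with a mistake is strictly worse than $\pi$ under that belief. A belief policy then makes no mistake. Lemma 1 and the Borel–Cantelli lemma complete the proof. □

**Remark 1.** The theorem includes pmfs on decision boundaries, where the belief need not converge. The margin in (9) does not depend on $p$. Hence the theorem also holds for policies whose controls solve the belief-state problem to within a fixed tolerance smaller than $\zeta/4$.

## 5. Inventory management examples

We first revisit the example of [1]. Demand is 1 or 2, and here $p$ denotes the probability that it is 2. Widgets cost \$1 in advance or \$2 on the spot, leftovers incur a holding cost of \$1, and $\rho=0.9$. With stock levels $u\in\{1,2\}$, the problem is repeated two-stage. Crediting leftovers at their discounted purchase price, the cost attributable to $u$ is
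$$u+2(\omega-u)^++0.1\,(u-\omega)^+.$$
Stocking two widgets is strictly better exactly when $p>11/21$.

The candidates in [1] are $0.2$ and $0.8$, and the second is the sole winner when $p>1/2$. For $1/2<p<11/21$, the belief policy therefore eventually makes a mistake in every period. Now replace $0.8$ by the root $s\approx0.8336$ of
$$s^{11}(1-s)^{10}=0.2^{11}\,0.8^{10}.$$
The scores then cross exactly at $11/21$, and these two candidates learn every $p$.

Our second example has carry-over that no static family can handle. Demand and stock both lie in $\{0,1,2\}$, there is no holding cost, and $\rho=0.9$. Positive demand is met from stock, any shortfall is bought at \$2 per widget, and there is no decision. In a period with zero demand, widgets trade at \$1, and the agent sets the stock to $u\in\{1,2\}$ at cost $u-x$.

The effect of choosing $u=2$ rather than $u=1$ ends within two periods. It depends only on the *word* of demands that follows, as shown in Table 1.

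| Word | 0 | 2 | 10 | 11 or 12 |
|---|---|---|---|---|
| Gain $g$ | $\rho-1$ | $2\rho-1$ | $\rho^2-1$ | $2\rho^2-1$ |

*Table 1: Discounted gain from the second widget.*

Under a pmf $p=(p_0,p_1,p_2)$, the expected gain is
$$\psi(p)=0.8-0.9p_0-0.18p_1-0.81p_0p_1.$$
The optimal stock is 2 if $\psi(p)>0$ and 1 if $\psi(p)<0$.

**Theorem 3.** *For this problem:*

*(a) every finite set of static candidates fails to learn the pmfs in some nonempty open set; and*

*(b) one static candidate and one candidate with three memory states together learn every pmf.*

*Proof.* (a) We may assume that the candidates are distinct. A belief policy acts according to the sign of $\sum_kb_t(k)\psi(s_k)$. If every $\psi(s_k)$ is zero, then always choosing $u=1$ is a belief policy, and it fails on $\{p\in\Delta^\circ:\psi(p)>0\}$.

Otherwise, consider only the candidates with $\psi(s_k)\ne0$. The set $\{\psi=0\}$ contains the strictly convex arc
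$$p_1=\frac1{0.18+0.81p_0}-\frac{10}9,\qquad0.6<p_0<0.8,$$
which lies in $\Delta^\circ$. Ties between scores occur on finitely many lines, and these cannot cover the arc. So there is a ball in $\Delta^\circ$, centered on the arc, on which one of these candidates has a strictly larger score than the others.

For every $p$ in the ball, the law of large numbers shows that the sum eventually has the sign of $\psi$ at that candidate. But $\psi$ takes both signs on the ball. On a nonempty open subset, almost surely, all but finitely many zero-demand periods therefore produce a mistake.

(b) Let the first candidate be any $s\in\Delta^\circ$ with $\psi(s)<0$, and let $\lambda_-$ be its law on the five words. The function $\theta\mapsto\mathbb E_{\lambda_-}[e^{\theta g}]$ is strictly convex, has negative slope at zero, and tends to infinity. So it equals one at some $\theta>0$, where its slope is positive. Thus $\lambda_+=e^{\theta g}\lambda_-$ is a law on words with positive expected gain.

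The second candidate draws a word from $\lambda_+$ after each zero demand, and otherwise uses $s$. Its memory records whether the latest demands were 0, or 0 followed by 1, or neither.

At any zero-demand period, the log-likelihood ratio of the second candidate to the first is $\theta$ times the total gain of the completed words. If $p_0>0$, the words following successive zeros are i.i.d. with mean gain $\psi(p)$. Along the zero-demand periods, the belief therefore converges to the second candidate if $\psi(p)>0$, and to the first if $\psi(p)<0$. In both cases the decision is eventually correct. If $\psi(p)=0$ or $p_0=0$, there are almost surely no mistakes. □

The serial dependence in part (b) does not describe the demands, which are independent. It makes the likelihood ratio accumulate the realized value of the decision in question. These examples need only two candidates, whereas our general proofs give no useful bound. How small a graph can be while learning every distribution remains open.
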